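# Label Differential Privacy via Aggregation for Arbitrary Labels: The Optimal Multiplicative Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brahmbhatt et al. showed that Gaussian-weighted aggregates of a dataset are label differentially private (label-DP) and preserve the least-squares optimum within a factor $1+\theta$, provided the labels are bounded and far from linear. We ask whether both properties can hold for *every* label vector, and determine the best $\theta\le 1$ for *every* feature matrix, up to polylogarithmic factors. If $H$ is the hat matrix of the features, the answer is
$$\Lambda_\varepsilon=\max_{T\subseteq[n]}\ \max_{k}\ \lambda_k(H_{TT})\cdot\min\Big\{1,\frac{k}{\varepsilon|T|}\Big\}.$$
A polynomial-time mechanism attains $\theta=\tilde O(\Lambda_\varepsilon)$ by releasing $d$ aggregates with label-dependent weights. It has no additive error and needs no bound on the loss or the residuals. Conversely, every label-DP algorithm has $\theta=\Omega(\Lambda_\varepsilon)$. When the leverage scores are balanced, the optimal factor is $1+\tilde\Theta(d/(\varepsilon n))$.

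## 1 Introduction

Differential privacy [9] limits how much the output of an algorithm may depend on one record. Its relaxation *label differential privacy* [7] protects only the labels, and suits applications in which the features are already known.

Brahmbhatt, Saket, Havaldar, Nasery, Makhija and Raghuveer [3] obtain label-DP from *feature and label aggregation* (FLAg). Their mechanism wtd-FLAg releases $(W^{\sf T}X,W^{\sf T}y)$ for a secret Gaussian matrix $W$. Its utility guarantee has an unusual form. Private regression normally pays an additive error, set by a bound on the labels or residuals. The regressor fitted to the output of wtd-FLAg instead has loss at most $(1+\theta)\,\mathsf{opt}$.

Their privacy theorem, however, assumes $|y_j|\le B_{\sf Y}$ and $\mathsf{opt}\ge\gamma n$. On such data an additive guarantee is already a multiplicative one. A multiplicative guarantee says the most when the labels are nearly linear, and for exactly linear labels they show that wtd-FLAg has no privacy at all. This raises the following question.

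> Can an aggregation mechanism be label-DP for every label vector and still preserve the optimum within a factor $1+\theta$? For a given feature matrix, how small can $\theta$ be?

**Informal description of our results.** Such a mechanism exists, and the best $\theta$ is given by the spectral quantity $\Lambda_\varepsilon$ of the features. Weights chosen independently of the labels cannot work (Appendix A). Our mechanism starts from the weights that reproduce the least-squares solution exactly and adds a small, random, label-dependent correction of rank one. If the labels are linear, it recovers them exactly. We assume only that the data have finite precision, and the bounds depend polylogarithmically on the number of bits.

**Contributions of this paper:**

- We give an efficient label-DP aggregation mechanism with purely multiplicative error $\tilde O(\Lambda_\varepsilon)$ on all label vectors.
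- We prove a lower bound of $\Omega(\Lambda_\varepsilon)$ for each feature matrix separately. It holds for all label-DP algorithms.
- We show that a variant of the mechanism pays only for the $\tilde O(d/\varepsilon)$ largest residuals, without being told their size.

**Organization of the paper.** Section 2 reviews earlier work. Section 3 states the mechanism and the theorems, and Section 4 outlines the proofs. Section 5 collects tools. Section 6 proves privacy and Section 7 proves the lower bound. Appendix B treats the preprocessing of the features, and Appendix C proves the utility bounds.

## 2 Related Work

**Privacy from aggregation.** Blocki et al. [2] and Sheffet [22] proved that Gaussian projections are private when the data matrix has a large least singular value. Lev et al. [16] sharpened the analysis, and [3] replaced the singular value by the regression loss in the label-DP setting. In [2, 16, 22], degenerate inputs are handled by regularization or added noise, which introduces additive error.

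**Differentially private linear regression.** AdaSSP [25] and Iterative Hessian Mixing [17] have additive excess loss governed by bounds on the data. Adaptive clipping [24] and methods for heavy-tailed noise [6] are analysed under stochastic models. The closest result to ours is the ISSP algorithm of Brown et al. [4]. Suppose the leverage scores are at most $h=O(\varepsilon^2/\log^2(1/\delta))$, and a bound $R$ on the residuals is supplied. Then ISSP has expected excess loss $O(dhR^2\log(1/\delta)/\varepsilon^2)$. Kaplan et al. [14] study consistent linear systems. All these algorithms also protect the features, which ours does not.

When the only feature is an intercept, regression is mean estimation. In that case a multiplicative guarantee follows from estimators whose error scales with the range of the data [8, 13]. We know of no such guarantee for general features.

**Optimality for a fixed matrix.** Nikolov, Talwar and Zhang [19] characterize the additive error of a fixed set of linear queries, up to polylogarithmic factors, through singular values of submatrices. We use their projection mechanism. Their lower bounds allow many individuals to share a column of the query matrix. Here each individual owns one column and an unrestricted coefficient, so a different quantity and a different lower bound are needed.

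## 3 Problem Definition, Our Aggregation Mechanism and Results

Let $\mathcal Y=\mathbb Z\cap[-2^b,2^b]$ for an integer $b\ge1$. After rescaling, $b=2098$ covers all finite double-precision numbers. The features form a public matrix $X\in\mathcal Y^{n\times d}$ of rank $d$, and the labels are $y\in\mathcal Y^n$. Put $\mathsf{val}(\beta)=\|y-X\beta\|^2$ and $\mathsf{opt}=\min_\beta\mathsf{val}(\beta)$. Unmarked norms are Euclidean or operator norms. The norm $\|z\|_{(q)}$ is the Euclidean norm of the $\min\{q,n\}$ entries of $z$ that are largest in absolute value.

Let the columns of $U\in\mathbb R^{n\times d}$ be an orthonormal basis for the column space of $X$, and let $U_T$ consist of the rows indexed by $T$. The hat matrix is $H=UU^{\sf T}$, and $h=\max_jH_{jj}$ is the largest leverage score. Write $a^*=U^{\sf T}y$ and $r=y-Ua^*$, so that $\mathsf{opt}=\|r\|^2$. We identify $\beta$ with the vector $a$ for which $X\beta=Ua$. Then
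$$\mathsf{val}(\beta)=\mathsf{opt}+\|a-a^*\|^2. \tag{1}$$

**Definition 3.1.** A mechanism $\mathcal A$ is *$(\varepsilon,\delta)$-label-DP* if $\Pr[\mathcal A(y)\in S]\le e^\varepsilon\Pr[\mathcal A(y')\in S]+\delta$ for all events $S$ and all $y,y'\in\mathcal Y^n$ that differ in one coordinate. It is *$\theta$-accurate* if, for every $y\in\mathcal Y^n$, it yields a regressor with $\mathsf{val}(\hat\beta)\le(1+\theta)\mathsf{opt}$ with probability at least $2/3$. We write $\theta^*(X)$ for the infimum of the $\theta$ for which some mechanism has both properties.

With $\lambda_k$ denoting the $k$-th largest eigenvalue, define
$$\Lambda_\varepsilon=\max_{\emptyset\ne T\subseteq[n]}\ \max_{1\le k\le|T|}\ \lambda_k(H_{TT})\cdot\min\Big\{1,\frac k{\varepsilon|T|}\Big\}.$$
Take $|T|=1$ and $T=[n]$ for lower bounds, and use $\lambda_k(H_{TT})\le h|T|/k$ for an upper bound. This gives
$$\max\Big\{h,\ \min\Big\{1,\frac d{\varepsilon n}\Big\}\Big\}\le\Lambda_\varepsilon\le\min\Big\{1,\frac h\varepsilon\Big\}. \tag{2}$$

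Throughout, $0<\varepsilon\le1$, $0<\delta\le1/3$ and $\ell=\log_2(nb/(\varepsilon\delta))$. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides powers of $\ell$. The mechanism uses the parameters
$$J=\lceil4\ell\rceil,\qquad \varepsilon_0=\frac\varepsilon{6J},\qquad \delta_0=\frac\delta{6J},$$
$$\kappa=1+\frac{\ln(1/\delta_0)}{\varepsilon_0},\qquad \sigma=\frac{\sqrt{2\ln(2/\delta_0)}}{\varepsilon_0},\qquad K=\lceil8\kappa\rceil+6.$$
Thus $\kappa,K=O(\ell^2/\varepsilon)$ and $\sigma=O(\ell^{3/2}/\varepsilon)$. Let $\mathrm{TL}$ be the distribution on $[0,2\kappa]$ with density proportional to $e^{-\varepsilon_0|x-\kappa|}$.

A *splitting* is a decomposition $U^{\sf T}=M+Q$ that does not depend on the labels. We write $\eta=\max_j\|M_j\|$ for the largest column norm of $M$, and $\nu=\|Q\|$. The splitting is *admissible* if $\nu^2+\eta^2\ell^3/\varepsilon\le c_0$, where $c_0$ is a sufficiently small absolute constant.

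---

**Algorithm 1: adaptive-wtd-FLAg**

**Input:** $(X,y)$ and an admissible splitting. Every $\xi\sim\mathrm{TL}$ and $g\sim N(0,I_d)$ below is a fresh sample.

1. **Groups.** Take $G_1,\dots,G_K$ from Lemma 5.3. Let $c_k$ minimize $\|y_{G_k}-U_{G_k}c\|$ over $c\in\mathbb R^d$.
2. **Scale.** Let $f(R)=\frac1K\,\#\{k<k':\|c_k-c_{k'}\|>R\}$. Run a binary search on $\{0\}\cup\{2^i:i\in\mathbb Z,\ |i|\le n^2b+5\}$, counting the largest element as accepted. A probe at $R$ accepts, and the search moves down, if $f(R)+\xi\le2\kappa$. Let $R$ be the smallest accepted value.
3. **Start.** Choose $k$ minimizing $\#\{k':\|c_k-c_{k'}\|>R\}$. Set $a_0=c_k+2R\sigma g$.
4. **Refine.** For $t=1,\dots,J$, let $z=y-Ua_{t-1}$. For $i\in\mathbb Z$, let $z^{(i)}$ keep the entries with $2^{i-1}<|z_j|\le2^i$ and be zero elsewhere. Let $s_i$ be the number of these entries. For each level $i$ with $s_i>0$:
   - Set $\hat s_i=s_i+\xi$. If $\hat s_i\le4\kappa$, set $v_i=0$.
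   - Otherwise let $v_i$ be the Euclidean projection of $Mz^{(i)}+2^{i+1}\eta\sigma g$ onto $\{Mx:\|x\|_1\le2^i\hat s_i\}$.

   Set $a_t=a_{t-1}+\sum_iv_i$.
5. **Aggregate.** Set $W=U+r(a_J-a^*)^{\sf T}/\|r\|^2$, or $W=U$ if $r=0$.

**Output:** $\mathbf D_{\sf AGG}=(W^{\sf T}X,\ W^{\sf T}y)$.

---

Let $\hat\beta$ be the least-squares regressor of $\mathbf D_{\sf AGG}$. In statements about running time, we treat singular value decompositions, convex quadratic programs and sampling as exact.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Suppose $\theta:=C\ell^4\Lambda_\varepsilon\le1$. Then Algorithm 1, with the splitting of Lemma 5.2, is $(\varepsilon,\delta)$-label-DP and runs in expected polynomial time. For every $y\in\mathcal Y^n$, with probability at least $1-\delta$,*
$$\mathsf{val}(\hat\beta)\le(1+\theta)\,\mathsf{opt}\qquad\text{and}\qquad\|W-U\|_F^2\le\theta.$$

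**Theorem 3.3.** *Let $b\ge20+\log_2n$ and $\delta\le\varepsilon/(3\sqrt n)$. For every $X$, a $\theta$-accurate $(\varepsilon,\delta)$-label-DP mechanism has $\theta\ge2^{-17}\Lambda_\varepsilon$. Consequently,*
$$2^{-17}\Lambda_\varepsilon\ \le\ \min\{1,\theta^*(X)\}\ \le\ C\ell^4\Lambda_\varepsilon.$$

The next theorem gives a stronger guarantee when the residuals are spread out.

**Theorem 3.4.** *Suppose $C\ell^3h/\varepsilon\le1$, and let $q=\lceil d\ell^2/\varepsilon\rceil$. Then Algorithm 1 with $M=U^{\sf T}$ and $Q=0$ is $(\varepsilon,\delta)$-label-DP. For every $y\in\mathcal Y^n$, with probability at least $1-\delta$,*
$$\mathsf{val}(\hat\beta)-\mathsf{opt}\le C\ell^3\,\frac h\varepsilon\,\|r\|_{(q)}^2.$$

### 3.1 Discussion of Results

**The value of $\Lambda_\varepsilon$.** If $h=O(d/n)$ and $n\ge d/\varepsilon$, then (2) gives $\Lambda_\varepsilon=\Theta(d/(\varepsilon n))$. For such features, $n=\tilde\Theta(d/(\varepsilon\theta))$ examples are necessary and sufficient. For a one-hot encoded attribute whose rarest value occurs $n_0$ times, $\Lambda_\varepsilon=\min\{1,1/(\varepsilon n_0)\}$.

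In general the leverage scores do not determine the answer. Take $d=1/\varepsilon$ features and rows with one nonzero entry each. Let $d$ rows have leverage $h\le\varepsilon$ and let the others have leverage $\varepsilon h$. If the $d$ heavy rows share a feature, then $\Lambda_\varepsilon=h/\varepsilon$. If they use distinct features, then $\lambda_k(H_{TT})\le h+\varepsilon h|T|/k$, so $\Lambda_\varepsilon\le2h$.

**Comparison with earlier bounds.** The theorem of [3] for wtd-FLAg permits at most $\varepsilon\,\mathsf{opt}/(160B_{\sf Y}^2)$ aggregates. This is fewer than $d$ once $\mathsf{opt}<160dB_{\sf Y}^2/\varepsilon$, which can result from a good fit or from one very large label. Theorem 3.2 covers both cases, and its hypothesis involves only public data.

Since $\|r\|_{(q)}^2\le q\|r\|_\infty^2$, Theorem 3.4 gives excess loss $\tilde O(dh\|r\|_\infty^2/\varepsilon^2)$. For label-DP, this matches ISSP [4] up to logarithms. It needs no residual bound, and it allows $h$ of order $\varepsilon$ rather than $\varepsilon^2$, again up to logarithms. When a constant number of residuals dominate the loss, Theorem 3.4 improves on the ISSP bound by a factor $\tilde\Omega(d/\varepsilon)$.

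**The role of noise.** Every released row is an exact linear combination of the input rows. Unlike wtd-FLAg, however, Algorithm 1 uses additive noise internally to choose the weights. Step 5 expresses the resulting error as a perturbation of the weights, by the classical rank-one formula for backward error [21]. This perturbation is small exactly when the error is small relative to $\mathsf{opt}$.

## 4 Overview of our Techniques

**Theorems 3.2 and 3.4.** Suppose we can privately estimate $U^{\sf T}z$ with squared error $\theta\|z\|^2$ for every $z$. Applied to the current residual, this contracts the distance to $a^*$ until its square is $O(\theta\cdot\mathsf{opt})$. Related refinement schemes appear in [17, 24].

The usual analysis of clipping at a threshold $\tau$ gives bias $\sqrt h\|z\|^2/\tau$ and noise $\tau\sqrt{dh}/\varepsilon$, and hence only $\theta\approx h\sqrt d/\varepsilon$. We instead split $z$ into dyadic levels and discard the nearly empty ones, as in private histograms [15]. On the other levels we use the projection mechanism [19]. Its squared error is linear in the number of entries of a level, and therefore proportional to that level's contribution to $\|z\|^2$. This removes the factor $\sqrt d$.

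To pass from $h/\varepsilon$ to $\Lambda_\varepsilon$, we write $U^{\sf T}$ as a matrix with short columns plus a matrix of small operator norm. The second part can be ignored.

Refinement needs a starting point within $\mathrm{poly}(n/\varepsilon,\ell)\sqrt{\mathsf{opt}}$ of $a^*$, however small $\mathsf{opt}$ is. The same splitting shows that the rows contain $K$ disjoint groups, each polynomially well conditioned. We fit each group separately and combine the fits, following sample-and-aggregate [20] and the pairwise-closeness idea of FriendlyCore [23].

**Theorem 3.3.** We draw a Gaussian signal from the top $k$ eigenvectors of $H_{TT}$ and reveal it, with noise, on about $k/\varepsilon$ random labels in $T$. The other labels are zero. An accurate regressor must correlate with the signal, while a fingerprinting argument [5, 11] shows that a private one cannot. Diluting a hard instance with zeros is a known device in heavy-tailed mean estimation [1, 18]. Here the dilution produces the factor $k/(\varepsilon|T|)$.

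## 5 Preliminaries

We use post-processing and basic adaptive composition, under which privacy parameters add [10, Theorem 3.16 and Appendix B]. We also use the Gaussian mechanism [10, Theorem A.1]: adding $\Delta\sigma g$ to a vector of Euclidean sensitivity $\Delta$ is $(\varepsilon_0,\delta_0)$-DP. The next lemma is the truncated Laplace mechanism [12].

**Lemma 5.1.** *Adding $\xi\sim\mathrm{TL}$ to a number of sensitivity $1$ is $(\varepsilon_0,\delta_0)$-DP.*

*Proof.* Where both shifted densities are positive, their ratio is at most $e^{\varepsilon_0}$. The remaining mass is at most $\Pr[\xi\le1]=\frac{e^{\varepsilon_0}-1}{2(e^{\varepsilon_0\kappa}-1)}\le\delta_0$. ∎

The following two lemmas concern only the features. They are proved in Appendix B.

**Lemma 5.2.** *A splitting with $\nu^2\le\ell\Lambda_\varepsilon$ and $\eta^2\le2\varepsilon\ell\Lambda_\varepsilon$ can be computed in polynomial time.*

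**Lemma 5.3.** *If an admissible splitting exists, then in expected polynomial time one can find disjoint sets $G_1,\dots,G_K\subseteq[n]$ such that $\|U_{G_k}x\|\ge\|x\|/(16\sqrt n)$ for all $k$ and all $x\in\mathbb R^d$.*

## 6 Privacy Analysis of adaptive-wtd-FLAg

We first record some facts that hold for every outcome of the noise.

**Lemma 6.1.** *For all $k$, $\|c_k-a^*\|\le16\sqrt n\|r\|$. Step 2 makes at most $J$ probes, and its result satisfies $f(R)\le2\kappa$ and $R\le64\sqrt n\|r\|$. The output of Algorithm 1 equals $(U^{\sf T}X,a_J)$.*

*Proof.* We have $c_k-a^*=U_{G_k}^+r_{G_k}$, where $+$ denotes the pseudoinverse. Lemma 5.3 gives the first claim.

Put $E=n^2b+5$. The grid has $2E+2\le14n^2b$ elements, so the search makes at most $\lceil\log_2(14n^2b)\rceil\le J$ probes. All distances between the $c_k$ are at most $32\sqrt n\|r\|\le32n2^b\le2^E$. Hence $f$ vanishes at the top of the grid. Since $\xi\ge0$, every accepted value has $f(R)\le2\kappa$.

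Suppose $R>0$. Then its predecessor $R'$ in the grid was rejected. Since $\xi\le2\kappa$, this forces $f(R')>0$, so $R'<32\sqrt n\|r\|$. In particular $r\ne0$. Integrality and Hadamard's inequality then give
$$\|r\|^2=\frac{\det([X\,|\,y]^{\sf T}[X\,|\,y])}{\det(X^{\sf T}X)}\ge(n4^b)^{-d}\ge4^{-E}.$$
Therefore $R\le\max\{2R',2^{-E}\}\le64\sqrt n\|r\|$.

If $r\neq0$, the identities $r^{\sf T}X=0$ and $r^{\sf T}y=\|r\|^2$ give $W^{\sf T}X=U^{\sf T}X$ and $W^{\sf T}y=a_J$. If $r=0$, then $R=0$ and $a_0=a^*$. Every level in Step 4 is then empty, so $a_J=a^*=W^{\sf T}y$. ∎

**Proposition 6.2.** *With any admissible splitting, Algorithm 1 is $(\varepsilon,\delta)$-label-DP.*

*Proof.* By Lemma 6.1 it suffices to show that $a_J$ is private. Fix the groups, which do not depend on the labels, and fix neighbours $y,y'$.

*Step 2.* The groups are disjoint, so at most one $c_k$ changes. Thus $f(R)$ has sensitivity $1$, and each of the at most $J$ probes is $(\varepsilon_0,\delta_0)$-DP.

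*Step 3.* Only values of $R$ that Step 2 can return on $y$ or on $y'$ affect the two output distributions. For such a value, $f(R)\le2\kappa+1$ on both inputs. On average over $k$, the number of fits farther than $R$ from $c_k$ is $2f(R)$. So, on each input, at most $4\kappa+2$ fits are farther than $R$ from the chosen one.

Since $K>2(4\kappa+2)+1$, some fit is the same on both inputs and lies within $R$ of both chosen fits. The chosen fits are therefore at most $2R$ apart, and Step 3 is $(\varepsilon_0,\delta_0)$-DP. When $R=0$, they coincide.

*Step 4.* Given $a_{t-1}$, the two vectors $z$ differ in one coordinate, so at most two levels differ. An empty level would have $\hat s_i\le2\kappa$ and $v_i=0$, so skipping it is the same as processing it. At each level, $s_i$ has sensitivity $1$ and $Mz^{(i)}$ has sensitivity $2^{i+1}\eta$. The vector $v_i$ is a function of the noisy versions of these two quantities. Each round is therefore $(4\varepsilon_0,4\delta_0)$-DP.

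In total there are at most $J+1+4J\le6J$ steps with parameters $(\varepsilon_0,\delta_0)$. ∎

## 7 Lower Bound for Every Feature Matrix

This section proves Theorem 3.3. Its upper bound follows from Theorem 3.2, so only the lower bound remains. Let $\hat a$ be the output of a $\theta$-accurate $(\varepsilon,\delta)$-label-DP mechanism. By (1) and $\mathsf{opt}\le\|y\|^2$,
$$\Pr\big[\|\hat a-U^{\sf T}y\|\le\sqrt\theta\,\|y\|\big]\ge2/3\qquad\text{for all }y\in\mathcal Y^n. \tag{3}$$

**The case $\varepsilon>1/192$.** Suppose $\theta<h/4$, and choose $j$ with $H_{jj}=h$. For $t=1,\dots,10$, apply (3) to $y=4^te_j$. With probability at least $2/3$, the ratio $\|\hat a\|/(4^t\sqrt h)$ lies in $(1/2,3/2)$. These ten events are disjoint. By privacy, each has probability at least $(2/3-\delta)/e>1/10$ on the input $y=0$, which is impossible. Hence $\theta\ge h/4\ge\Lambda_\varepsilon/768$ by (2).

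**The hard distribution.** From now on $\varepsilon\le1/192$. Let $T$ and $k$ attain $\Lambda_\varepsilon$, and set
$$s=|T|,\qquad\lambda=\lambda_k(H_{TT}),\qquad\alpha=\sqrt{\theta/\lambda},\qquad p=\min\Big\{1,\frac k{64\varepsilon s}\Big\}.$$
We may assume $\alpha\le1$. Let $\phi_1,\dots,\phi_k$ be orthonormal eigenvectors of $H_{TT}=U_TU_T^{\sf T}$ for its top eigenvalues $\lambda_1,\dots,\lambda_k$. Define
$$\Pi=\sum_{i\le k}\phi_i\phi_i^{\sf T},\qquad L=\sum_{i\le k}\lambda_i^{-1}\phi_i\phi_i^{\sf T}U_T.$$
Then $LU_T^{\sf T}=\Pi$ and $\|L\|=\lambda^{-1/2}$.

In $\mathbb R^T$, independently draw $v\sim N(0,\frac sk\Pi)$, $w\sim N(0,I)$, and a diagonal matrix $D$ with i.i.d. Bernoulli$(p)$ entries. Put $y=D(v+w)$, so that $\mathbb E\|v\|^2=s$ and $\mathbb E\|y\|^2=2ps$.

Let $S=2^{b/2}$. Round each entry of $Sy$ to the nearest element of $\mathcal Y$, and call the result $S\bar y$. Run the mechanism on these labels, with zeros outside $T$. Let $u=L\hat a/\|L\hat a\|$, or $u=0$ if $L\hat a=0$. Then $u$ is an $(\varepsilon,\delta)$-DP function of $y$, with $\|u\|\le1$ and $\Pi u=u$.

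**Accuracy forces correlation.** On the event in (3), $\|L\hat a/S-\Pi\bar y\|\le\alpha\|\bar y\|$. Hence
$$\langle u,\bar y\rangle=\langle u,\Pi\bar y\rangle\ge\|L\hat a/S\|-\alpha\|\bar y\|\ge\|\Pi\bar y\|-2\alpha\|\bar y\|.$$
Outside that event, $\langle u,\bar y\rangle\ge-\|\Pi\bar y\|$. Taking expectations and replacing $\bar y$ by $y$ gives
$$\mathbb E\langle u,y\rangle\ge\tfrac13\mathbb E\|\Pi y\|-2\alpha\,\mathbb E\|y\|-4\,\mathbb E\|y-\bar y\|.$$

Since $\mathbb E[y\mid v]=pv$, Jensen's inequality gives $\mathbb E\|\Pi y\|\ge p\,\mathbb E\|v\|$. A standard Gaussian $g\in\mathbb R^k$ has $\mathbb E\|g\|\ge\mathbb E\|g\|_1/\sqrt k=\sqrt{2k/\pi}$, so $\mathbb E\|v\|\ge\frac34\sqrt s$. For the rounding error, $|y_j-\bar y_j|\le(D_{jj}+y_j^2)/S$ and $S\ge2^{10}\sqrt n$. Thus $\mathbb E\|y-\bar y\|\le3ps/S\le p\sqrt s/64$. Altogether,
$$\mathbb E\langle u,y\rangle\ge\tfrac3{16}\,p\sqrt s-2\alpha\sqrt{2ps}. \tag{4}$$

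**Privacy limits correlation.**

**Lemma 7.1.** *For each $j\in T$, let $\zeta_j$ be an integrable function of $(v,D_{jj},w_j)$ with $\mathbb E[\zeta_j\mid v]=0$. Put $\omega_j=\mathbb E[\,|\zeta_j|\mid v]$. Then $\mathbb E\langle u,\zeta\rangle\le4\varepsilon\,\mathbb E\|\omega\|$.*

*Proof.* Fix $j$, and let $u'$ be the output after resampling $(D_{jj},w_j)$. Condition on the two inputs, which are neighbours. For any function $F$ with values in $[0,1]$, privacy gives
$$|\mathbb EF(u)-\mathbb EF(u')|\le(e^\varepsilon-1)\,\mathbb EF(u')+\delta.$$
Applied to the positive and negative parts of coordinate $j$, this yields $|\mathbb Eu_j-\mathbb Eu'_j|\le2\varepsilon\,\mathbb E|u'_j|+2\delta$.

Given $v$ alone, $u'$ is independent of $\zeta_j$ and has the same distribution as $u$. Therefore
$$\mathbb E[\zeta_ju_j\mid v]=\mathbb E[\zeta_j(u_j-u'_j)\mid v]\le\omega_j\big(2\varepsilon\,\mathbb E[\,|u_j|\mid v]+2\delta\big).$$
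By Cauchy–Schwarz, the sum over $j$ is at most $(2\varepsilon+2\delta\sqrt s)\|\omega\|\le4\varepsilon\|\omega\|$. ∎

For $\zeta=y-pv$ we have $\omega_j\le p(2|v_j|+1)$, and for $\zeta=Dw$ we have $\omega_j\le p$. The lemma gives
$$\mathbb E\langle u,y-pv\rangle\le12\varepsilon p\sqrt s\le\tfrac1{16}p\sqrt s,\qquad\mathbb E\langle u,Dw\rangle\le4\varepsilon p\sqrt s. \tag{5}$$

Given $D$, the vectors $v-\frac sk\Pi Dw$ and $y$ are centred and jointly Gaussian. Their cross-covariance is $\frac sk\Pi D-\frac sk\Pi D^2=0$. So, given $D$, the first vector is independent of $y$, and hence of $u$. Using $\Pi u=u$,
$$\mathbb E\langle u,v\rangle=\frac sk\,\mathbb E\langle u,Dw\rangle\le\frac{4\varepsilon ps}k\sqrt s\le\frac{\sqrt s}{16}.$$

Together with (5), this gives $\mathbb E\langle u,y\rangle\le p\sqrt s/8$. Comparing with (4) yields $\alpha^2\ge2^{-11}p$. Therefore $\theta\ge2^{-11}\lambda p\ge2^{-17}\Lambda_\varepsilon$, which proves Theorem 3.3. ∎

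## 8 Conclusions

The multiplicative guarantee of weighted aggregation extends to all label vectors once the weights may depend on the labels. Up to polylogarithmic factors, the best $\theta\le1$ is the quantity $\Lambda_\varepsilon$ of the public features, and no other kind of label-DP algorithm does better.

Our results are theoretical. We have run no experiments and have not optimized the constants or the factor $\ell^4$. We leave open the exact dependence on $\delta$ and $b$, and the best approximation factor when $\theta^*(X)>1$.

## Appendix A. Limited Privacy of Label-Independent Weights

Let $W$ have any distribution that depends only on $X$, and suppose that $(W^{\sf T}X,W^{\sf T}y)$ is $(\varepsilon,\delta)$-label-DP on $\mathcal Y^n$. On $y=0$, the aggregate labels always vanish. On $y=e_j$, they equal row $j$ of $W$. That row is therefore nonzero with probability at most $\delta$. Hence $W=0$ with probability at least $1-n\delta$, whatever the value of $\varepsilon$.

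## Appendix B. Preprocessing the Features

**Proof of Lemma 5.2.** Let $T$ be the set of columns not yet assigned, initially $[n]$, and let $s=|T|$. The squared singular values of $U_T^{\sf T}$ are the numbers $\lambda_k=\lambda_k(H_{TT})$. Write $U_T^{\sf T}=M'+Q'$, where $M'$ collects the terms of the singular value decomposition with $k<\varepsilon s$. By the definition of $\Lambda_\varepsilon$,
$$\|Q'\|^2=\lambda_{\lceil\varepsilon s\rceil}\le\Lambda_\varepsilon,\qquad\|M'\|_F^2=\sum_{k<\varepsilon s}\lambda_k\le\varepsilon s\Lambda_\varepsilon\sum_{k\le n}\frac1k\le\varepsilon s\ell\Lambda_\varepsilon.$$
Each of the $\lceil s/2\rceil$ shortest columns of $M'$ has squared norm at most $2\|M'\|_F^2/s\le2\varepsilon\ell\Lambda_\varepsilon$. Assign these columns to $M$, assign the corresponding columns of $Q'$ to $Q$, and repeat on the rest of $T$.

There are at most $1+\log_2n\le\ell$ stages. Each contributes to $QQ^{\sf T}$ a matrix of norm at most $\Lambda_\varepsilon$, so $\nu^2\le\ell\Lambda_\varepsilon$. The procedure does not need to know $\Lambda_\varepsilon$. ∎

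**Proof of Lemma 5.3.** Call a set $G$ *good* if $\|U_Gx\|\ge\|x\|/(16\sqrt n)$ for all $x$. Supersets of good sets are good. Put $t=\lceil\log_4(256d)\rceil$ and $p=1/(2Kt)$. Since $1/p=O(\ell^3/\varepsilon)$, admissibility gives $\nu^2\le1/8$ and $\eta^2/p\le1/8$.

Let $D_1,\dots,D_t$ be independent diagonal matrices with i.i.d. Bernoulli$(p)$ entries. Set $F_i=MD_i/p$ and $Y_i=I_d-F_iU$. For fixed $x$, the vector $Y_ix$ has mean $QUx$. Its total variance is at most $\sum_j\|M_j\|^2(Ux)_j^2/p$. Hence
$$\mathbb E\|Y_ix\|^2\le(\nu^2+\eta^2/p)\|x\|^2\le\|x\|^2/4. \tag{6}$$

Let $Z=Y_t\cdots Y_1$ and $A=\sum_{i=1}^tY_t\cdots Y_{i+1}F_i$. Telescoping gives $AU=I_d-Z$. Apply (6) column by column, using independence and $\mathbb E\|F_i\|_F^2\le n\eta^2/p\le n/8$. We obtain
$$\mathbb E\|Z\|_F\le2^{-t}\sqrt d\le\frac1{16},\qquad\mathbb E\|A\|_F\le\sum_{i=1}^t2^{-(t-i)}\sqrt{n/8}\le\sqrt n.$$
By Markov's inequality, with probability at least $3/4$ both $\|Z\|\le1/2$ and $\|A\|\le8\sqrt n$. The columns of $A$ vanish outside the union $G$ of the supports of the $D_i$. On this event,
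$$\|x\|/2\le\|AUx\|\le8\sqrt n\,\|U_Gx\|\qquad\text{for all }x,$$
so $G$ is good.

The set $G$ contains each index independently with probability at most $pt=1/(2K)$. Now assign each index independently and uniformly to one of $2K$ groups. By monotonicity, each group is good with probability at least $3/4$. With probability at least $1/2$, therefore, at least $K$ groups are good. Goodness can be checked, so we repeat until this happens. ∎

## Appendix C. Utility Analysis of adaptive-wtd-FLAg

Fix an admissible splitting and let $q=\lceil d\ell^2/\varepsilon\rceil$. The algorithm draws at most $nJ+1$ Gaussian vectors. By the Gaussian tail bound and a union bound, with probability at least $1-\delta$ all of them satisfy
$$\|g\|^2=O(d\ell)\qquad\text{and}\qquad\max_j|\langle g,M_j\rangle|=O(\eta\sqrt\ell). \tag{7}$$
We assume (7) from now on.

**Lemma C.1.** *In each round of Step 4, $\big\|\sum_iv_i-Mz\big\|\le\psi\|z\|_{(q)}$, where $\psi=C_1\eta\sqrt{\ell^3/\varepsilon}$ and $C_1\ge1$ is an absolute constant.*

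*Proof.* Put $\Delta_i=v_i-Mz^{(i)}$ and $m_i=4^i\min\{s_i,q\}$. We first show that
$$\|\Delta_i\|^2=O(\eta^2\ell^2/\varepsilon)\cdot m_i. \tag{8}$$

If $\hat s_i\le4\kappa$, then $s_i\le4\kappa$ and $\|\Delta_i\|^2\le\eta^24^is_i^2$. Since $\kappa=O(\ell^2/\varepsilon)=O(q)$, this gives (8).

Otherwise $s_i>2\kappa$, so $s_i\le\hat s_i\le2s_i$. The convex set onto which we project then contains $Mz^{(i)}$. Write $\zeta=2^{i+1}\eta\sigma g$. The optimality condition for the projection gives $\|\Delta_i\|^2\le\langle\zeta,\Delta_i\rangle$, which we use in two ways. By Cauchy–Schwarz and (7),
$$\|\Delta_i\|^2\le\|\zeta\|^2=O(4^i\eta^2\sigma^2d\ell)=O(\eta^2\ell^2/\varepsilon)\cdot4^iq.$$
Also, $\Delta_i=Mx$ for some $x$ with $\|x\|_1\le3\cdot2^is_i$, so
$$\|\Delta_i\|^2\le3\cdot2^is_i\max_j|\langle\zeta,M_j\rangle|=O(\eta^2\ell^2/\varepsilon)\cdot4^is_i.$$
This proves (8).

Next, let $\tau$ be the $q$-th largest of the $|z_j|$, with $\tau=0$ if $q>n$. Levels with $2^{i-1}\ge\tau$ contain only entries among the $q$ largest, so their $m_i$ sum to at most $4\|z\|_{(q)}^2$. The other levels contribute at most
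$$q\sum_{i:\,2^i<2\tau}4^i\le\tfrac{16}3q\tau^2\le\tfrac{16}3\|z\|_{(q)}^2.$$
Thus $\sum_im_i\le10\|z\|_{(q)}^2$.

Finally, assume $z\ne0$ and let $i^*$ be the highest nonempty level. By Cauchy–Schwarz, the levels $i>i^*-\lceil\ell\rceil$ contribute $O(\sqrt\ell)\|z\|_{(q)}$ to $\sum_i\sqrt{m_i}$. The lower levels contribute at most $\sqrt n\,2^{i^*-\lceil\ell\rceil+1}\le2^{i^*}\le2\|z\|_{(q)}$. The lemma follows from (8) and the triangle inequality. ∎

**Lemma C.2.** *The final iterate satisfies*
$$\|a_J-a^*\|^2=O\Big(\nu^2\|r\|^2+\frac{\eta^2\ell^3}\varepsilon\|r\|_{(q)}^2\Big).$$

*Proof.* Write $\rho_t=\|a_t-a^*\|$. In round $t$ we have $z=r+U(a^*-a_{t-1})$, so $a^*-a_{t-1}=U^{\sf T}z=Mz+Qz$. Hence $a_t-a^*=\big(\sum_iv_i-Mz\big)-Qz$. Lemma C.1 gives
$$\rho_t\le\psi\|z\|_{(q)}+\nu\|z\|\le\psi\|r\|_{(q)}+\nu\|r\|+(\psi+\nu)\rho_{t-1}.$$
Admissibility gives $\psi+\nu\le1/2$, and so
$$\rho_J\le2\psi\|r\|_{(q)}+2\nu\|r\|+2^{-J}\rho_0.$$

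It remains to bound the last term. By Lemma 6.1 and (7),
$$\rho_0=O\big(\sqrt n\,\sigma\sqrt{d\ell}\big)\|r\|=O(n\ell^2/\varepsilon)\|r\|.$$
Since $\eta\sqrt n\ge\|M\|\ge1-\nu\ge1/2$, we have $\|r\|\le\sqrt n\|r\|_{(q)}\le2n\eta\|r\|_{(q)}$. Also $2^J\ge(n/\varepsilon)^24^\ell$. Therefore $2^{-J}\rho_0=O(\eta\|r\|_{(q)})=O(\psi\|r\|_{(q)})$. ∎

**Proof of Theorems 3.2 and 3.4.** The splitting of Lemma 5.2 has $\nu^2+\eta^2\ell^3/\varepsilon\le3\ell^4\Lambda_\varepsilon$. The splitting $M=U^{\sf T}$, $Q=0$ has $\nu=0$ and $\eta^2=h$. For large enough $C$, each is admissible under the hypothesis of its theorem, and Proposition 6.2 gives privacy.

By Lemma 6.1, the output is $(U^{\sf T}X,a_J)$. The matrix $U^{\sf T}X$ is invertible, so $U^{\sf T}X\hat\beta=a_J$, and hence $X\hat\beta=Ua_J$. By (1), the excess loss is $\|a_J-a^*\|^2$. Lemma C.2 now gives both utility bounds. The bound on the weights follows because $\|W-U\|_F^2=\|a_J-a^*\|^2/\mathsf{opt}$ when $r\ne0$, and $W=U$ otherwise.

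Each round has at most $n$ nonempty levels, and each projection is a convex quadratic program of size polynomial in $n$. Together with Lemmas 5.2 and 5.3, this gives the running time. ∎
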